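# The Optimal Dimension-Free Exponent of On-Average Model Stability under the PL Condition Is 1/2 − Θ(1/κ)

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning guarantees for federated zeroth-order optimization (FedZO) have been derived by adding $\ell_1$ on-average model stability to optimization error. This paper studies how far such guarantees can be improved. Consider $N$ clients with $n$ samples each, smooth losses with bounded gradient noise, and empirical risks that all satisfy the Polyak–Łojasiewicz (PL) condition with a sufficiently large condition number $\kappa$. For $1/(nN)\le\varepsilon\le\varepsilon_0(\kappa)$, we construct a loss, in exponentially large dimension, on which every algorithm that guarantees error $\varepsilon$ has stability $\Omega(\varepsilon^{-1/2+C/\kappa}/(nN))$ for some data distribution. Conversely, suitably tuned synchronous FedZO attains error $\varepsilon$ with stability $O(\varepsilon^{-\gamma}/(nN))$ for every $\gamma>1/2-1/(\kappa+2)$. The optimal dimension-free exponent is therefore $1/2-\Theta(1/\kappa)$. The smallest worst-case sum of stability and optimization error, over all algorithms, is $(nN)^{-2/3-\Theta(1/\kappa)}$, although excess risk $O(1/(nN))$ is attainable.

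## 1 Introduction

FedZO [2] trains a shared model from function values computed by the clients. Chen, Chen, Gu and Deng [1] analyzed its generalization through the on-average model stability of Lei and Ying [3]. Under smoothness, sub-Weibull gradient noise and the PL condition, they state stability $\tilde O(T^{1/4}/(nN))$ and optimization error $O(T^{-2})$ after $T$ rounds, for a small smoothing radius. This raises the question of which pairs of stability and accuracy are possible, for FedZO or any other method.

Stability upper bounds are available for SGD [3, 4] and several zeroth-order methods [5, 6, 7]. The lower bounds in [8] are specific to SGD. Algorithm-independent trade-offs are known for convex optimization [9] and statistical estimation [10].

Under the PL condition, Charles and Papailiopoulos [11] obtain uniform stability by assuming that the minimizers selected on neighboring datasets project onto each other. Lei and Ying [12] prove fast excess risk bounds without controlling the distance between outputs. A recent example [13] shows that an unrestricted choice of empirical minimizer can be unstable in gradients. These results leave open whether a well-chosen algorithm is always both accurate and model-stable.

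A lower bound for the $\ell_1$ on-average notion needs more than one bad pair of datasets. Instability must occur on random data, and it must survive randomization, subsampling and unequal treatment of the samples. Our contributions are as follows.

- *A lower bound for all algorithms.* For large $\kappa$ and in high dimension, error $\varepsilon$ forces stability $\Omega(\varepsilon^{-1/2+C/\kappa}/(nN))$. This holds even with identical clients and unlimited computation.
- *Learning guarantees of FedZO.* Under bounded gradient noise, we prove an upper bound whose exponent has the same limit $1/2$ and the same order of correction $1/\kappa$.

## 2 Preliminaries

Client $i\in[N]$ has a nonnegative loss $f_i$ on $\mathbb R^d$ and samples $z_{i1},\dots,z_{in}\sim\mathcal D_i$. All samples are independent, and $S$ is their collection. The population risk, assumed finite, and the empirical risk are

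$$F(w)=\frac1N\sum_i\mathbb E_{z\sim\mathcal D_i}f_i(w;z),\qquad F_S(w)=\frac1{nN}\sum_{i,j}f_i(w;z_{ij}).$$

An *algorithm* $A$ is a measurable function of $S$ and an independent random seed. It may depend on the losses and the target accuracy, but not on the distributions. Write

$$\mathrm{opt}(A)=\mathbb E[F_S(A(S))-\min F_S],\qquad \mathrm{exc}(A)=\mathbb EF(A(S))-\inf F.$$

**Definition 1** ([1, 3]). Let $S^{(j_i)}$ be $S$ with $z_{ij}$ replaced by an independent copy. The $\ell_1$ on-average model stability of $A$ is

$$\mathrm{stab}(A)=\frac1{nN}\sum_{i,j}\mathbb E\|A(S)-A(S^{(j_i)})\|,$$

where both runs use the same seed.

Synchronous FedZO starts at $w^1=0$. In round $t$ it selects a uniformly random set $\mathcal M_t$ of $M$ clients. Each selected client draws $b_1$ of its samples uniformly with replacement, and $b_2$ independent directions uniformly from the unit ball. With $\eta_t=\eta_1/t$, the update is

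$$w^{t+1}=w^t-\frac{\eta_t(d+2)}{Mb_1b_2}\sum_{i\in\mathcal M_t}\sum_{m=1}^{b_1}\sum_{l=1}^{b_2}\frac{f_i(w^t+\mu v_{i,l}^t;z_{i,m}^t)-f_i(w^t;z_{i,m}^t)}{\mu}\,v_{i,l}^t.\tag{1}$$

**Remark 1.** The factor $d+2$ makes the estimator unbiased on linear functions, as the factor $d$ does for spherical directions in [2]. It is absent from the formula in [1], which amounts to rescaling the step size. The lower bound covers both conventions.

## 3 Evaluating the Limits of Model Stability

**Assumption 1** (Smoothness). Every $\nabla f_i(\cdot;z)$ is $\beta$-Lipschitz.

**Assumption 2** (Bounded gradient noise). $\|\nabla f_i(w;z)-\nabla f_{i'}(w;z')\|\le\sigma$ for all $w,i,i',z,z'$.

**Assumption 3** (PL condition). For every $S$ and $w$, $\|\nabla F_S(w)\|^2\ge2\alpha(F_S(w)-\min F_S)$. Moreover, $F_S(0)-\min F_S\le1$.

These imply Assumptions 1(b), 2 and 3 of [1]. Let $\mathcal P_\kappa$ be the class of problems, in all dimensions, that satisfy them with $\beta=\kappa$ and $\alpha=\sigma=1$.

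We first record two known routes to an excess risk bound. Part (a) is the route taken in [1, 3], and part (b) adapts [12].

**Proposition 1.** *Under Assumptions 1–3, every algorithm satisfies*

*(a)* $\mathrm{exc}(A)\le\sigma\,\mathrm{stab}(A)+\mathrm{opt}(A)$;

*(b)* $\mathrm{exc}(A)\le\sigma^2/(\alpha nN)+2(\beta/\alpha)\,\mathrm{opt}(A)$.

### 3.1 A Lower Bound for All Algorithms

**Theorem 1.** *There is an absolute constant $C_*$ such that, for every $\kappa\ge14C_*$, there are $c_\kappa,\varepsilon_0(\kappa)>0$ with the following property. Let $1/(nN)\le\varepsilon\le\varepsilon_0(\kappa)$. There is a family of problems in $\mathcal P_\kappa$, with one common loss, identical clients and $\log d=O(\varepsilon^{-1}\log(2nN))$, such that every algorithm with $\mathrm{opt}(A)\le\varepsilon$ throughout the family has*

$$\mathrm{stab}(A)\ge\frac{c_\kappa}{nN}\,\varepsilon^{-\frac12+\frac{C_*}\kappa}$$

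*on some member. The same holds with $\mathrm{exc}$ in place of $\mathrm{opt}$.*

The proof allows any coupling of the two runs in Definition 1. In particular, sharing randomness in a different way does not help.

The loss forces the model to store a rough estimate of the data mean in one of two *registers*. A sealed register encodes its content at many resolutions, so a small change of content moves the parameters a long way. Such a register cannot follow the data, which would ordinarily violate the PL condition. We resolve this with a clock coordinate. Advancing the clock relaxes the accuracy required of the sealed register, while the other is opened, updated and sealed again.

Every accurate model thus contains a sealed estimate. A fingerprinting argument shows that many samples must influence it.

The multiscale encoding is in the spirit of Assouad's embedding [18], and activating levels in sequence resembles the chains in [19]. The statistical step combines fingerprinting and score arguments [14, 15] with the van Trees method [17]. The use of near-orthogonality to spread correlation over many samples follows [16].

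### 3.2 Learning Guarantees of FedZO

**Theorem 2.** *Let Assumptions 1–3 hold, and let $A(S)=w^T$ be given by (1) with $b_2>d$ and $(d+2)\beta\mu\le\min\{(nN)^{-1},T^{-1/2}\}$. Put $\lambda=\beta\eta_1$, and fix $h\in(0,1/2]$ with $h<\alpha\eta_1$. Then*

$$\mathrm{opt}(A)\le CT^{-2h},\qquad \mathrm{stab}(A)\le\frac{CMb_1}{nN}\,T^{\frac{\lambda(1-h)}{1+\lambda}},$$

*where $C$ depends only on $\alpha,\beta,\sigma,\eta_1,h$.*

The corresponding exponent in [1, Theorem 3], stated for sub-Weibull noise, is $(1+\sqrt{d/b_2})\lambda$. Our proof conditions on the first use of the replaced sample, as in [4]. It stops the expansion estimate once the distance that either run has left to travel gives a better bound.

**Table 1.** Bounds under the PL condition, for small $\mu$ and fixed batch sizes and delays. The first two rows are as stated in [1].

| Result | Algorithm | Optimization error | $nN\cdot\mathrm{stab}$ |
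|---|---|---|---|
| [1], Thms. 3–4 | Synchronous FedZO | $O(T^{-2})$ | $\tilde O(T^{1/4})$ |
| [1], Thms. 5–6 | Asynchronous FedZO | $O(T^{-2})$ | $\tilde O(T^{1/2})$ |
| Thm. 2, $\alpha\eta_1>1/2$ | Synchronous FedZO | $O(T^{-1})$ | $O(T^{\lambda/(2+2\lambda)})$ |
| Thm. 1 | Any | $\varepsilon$ | $\Omega(\varepsilon^{-1/2+C_*/\kappa})$ |

## 4 The Optimal Trade-off

Let $\gamma^*(\kappa)$ be the infimum of the exponents $\gamma$ with the following property. For some $C=C(\kappa,\gamma)$, all $n,N$ and all $\varepsilon\in[1/(nN),1]$, some algorithm has $\mathrm{opt}\le\varepsilon$ and $\mathrm{stab}\le C\varepsilon^{-\gamma}/(nN)$ throughout $\mathcal P_\kappa$.

**Corollary 1.** *For $\kappa\ge14C_*$,*

$$\frac12-\frac{C_*}{\kappa}\le\gamma^*(\kappa)\le\frac12-\frac1{\kappa+2}.$$

For these $\kappa$ we have $\gamma^*(\kappa)\ge3/7$. The first two rows of Table 1 would give exponents $1/8$ and $1/4$. Hence neither pair of bounds can hold with dimension-free constants, and changing the algorithm cannot repair this. Stability $\tilde O(T^{1/4}/(nN))$ remains impossible even if the optimization error is weakened to $O(1/T)$.

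**Corollary 2.** *For $\kappa\ge14C_*$ and $nN$ sufficiently large in terms of $\kappa$,*

$$c_\kappa'(nN)^{-\frac23-\frac{C_*}\kappa}\le\inf_A\sup_{\mathcal P_\kappa}\big[\mathrm{stab}(A)+\mathrm{opt}(A)\big]\le C_\kappa'(nN)^{-\frac23-\frac2{9\kappa+6}}.$$

*FedZO attains the upper bound. When run for $T=nN$ rounds, it has excess risk $O_\kappa(1/(nN))$.*

Thus Proposition 1(a) misses the attainable rate by a polynomial factor, whichever algorithm it is applied to.

## 5 Conclusion

For large condition numbers, the optimal dimension-free exponent of on-average model stability under the PL condition is $1/2-\Theta(1/\kappa)$, and synchronous FedZO attains this form. The constant in $\Theta(1/\kappa)$ remains open, as does the smallest dimension in which the lower bound holds. Our hard loss has a Lipschitz gradient, and we make no claim under higher-order smoothness.

# Appendix

## A. Notations

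| Notation | Description |
|---|---|
| $\nu=nN$ | total sample size |
| $\mathcal N_{\mathcal K}(x)$ | normal cone of a convex set $\mathcal K$ at $x$ |
| $q\ge14$; $k,J\in\mathbb N$ | decay parameter; data dimension and number of levels |
| $\psi$ | a fixed smooth nonincreasing function, equal to $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$ |
| $\chi(m)$ | $(4m-3)_+^2$ |
| $c,C$ | positive absolute constants, unless stated otherwise |

## B. Proofs of Main Results

### B.1. Lemmas

**The states of a register.** Let $\mathcal A=\{a\in\mathbb R^{k+1}:\|a\|=1,\ a_0\ge\sqrt3/2\}$. This cap is geodesically convex and has Euclidean diameter $1$. Put $\Psi_j(a)=a^{\otimes4^j}$ and $K_j(a,b)=\langle\Psi_j(a),\Psi_j(b)\rangle=\langle a,b\rangle^{4^j}$. On $\mathcal A$,

$$1-4^j\|a-b\|^2/2\le K_j(a,b)\le\exp(-4^j\|a-b\|^2/2).\tag{2}$$

Along a unit-speed geodesic, differentiating the kernel $\cos^{4^j}(\xi-\xi')$ gives

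$$\|\Psi_j'\|=2^j,\qquad\langle\Psi_j,\Psi_j''\rangle=-4^j,\qquad\|\Psi_j''\|\le\sqrt3\cdot4^j.\tag{3}$$

Let $s_0=1$ and $s_j=\delta q^{-1}2^{-j/q}$ for $j\ge1$. The absolute constant $\delta\in(0,1]$ is chosen in Lemma 3, and no earlier constant depends on it. Put $\Lambda_r^2=\sum_{j=0}^r4^js_j^2$, so that $\Lambda_{r+1}^2\le5\Lambda_r^2$.

For a *location* $a\in\mathcal A$ and a *depth* $r\in\{0,\dots,J\}$, define

$$X(a,r)=\big(s_j\mathbf 1_{\{r\ge j\}}\,(1,\Psi_j(a))\big)_{j=0}^J.$$

Let $\mathcal K$ be the compact convex hull of these points. Each $x\in\mathcal K$ equals $\int X\,dQ$ for some finitely supported probability measure $Q$, whose support points we call atoms. Write the $j$th block of $x$ as $s_j(m_j,u_j)$. Then $m_j=Q(r\ge j)$ and $u_j=\int_{r\ge j}\Psi_j\,dQ$. Set $m_{J+1}=0$.

**The energy of a register.** For a clock value $\ell\in\mathbb R$, define target masses by $\tau_0=1$ and, for $j\ge1$,

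$$\tau_j(\ell)=\begin{cases}\psi\big(j+q\log_2(2\cos\ell)\big),&\cos\ell>0,\\1,&\cos\ell\le0.\end{cases}$$

These functions are smooth, and $\tau_j<1$ implies $\tau_{j+1}=0$. At each $\ell$, at most one $\tau_j$ has a nonzero first or second derivative. For that index,

$$\tau_{j+1}=0,\qquad|\tau_j'|\le C\delta/s_j,\qquad|\tau_j''|\le C/s_j^2.\tag{4}$$

The register is *sealed* when $\cos\ell\le0$. It is *open* when $\cos\ell\ge1/2$, in which case $\tau_j=0$ for all $j\ge1$. Its energy is

$$H(x,\ell)=\sum_{j=0}^Js_j^2(m_j^2-\|u_j\|^2)+\frac1{100}\sum_{j=1}^Js_j^2\Big[\tfrac12(m_j-\tau_j)^2+2m_j\big(1-\tau_{j-1}\chi(m_{j-1})\big)\Big].$$

We call the summands *spread terms* and *mass terms*, respectively. All are nonnegative on $\mathcal K$.

Fix $x,\ell,Q$, and define $U(a,r)=\langle\nabla_xH(x,\ell),X(a,r)\rangle$. Differentiation gives

$$U(a,r)=\text{const}+2\sum_{j=0}^rs_j^2\omega_j(a)+\frac1{100}\sum_{j=1}^rs_j^2\zeta_j,$$

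where

$$\begin{aligned}\omega_j(a)&=\int_{r'\ge j}(1-K_j(a,a'))\,dQ(a',r')\ge0,\\ \zeta_j&=m_j-\tau_j+2\big(1-\tau_{j-1}\chi(m_{j-1})\big)-2\cdot4^{-1/q}m_{j+1}\tau_j\chi'(m_j).\end{aligned}$$

Since $0\le\chi'\le8$ on $[0,1]$ and the masses are nonincreasing,

$$\zeta_j\ge\begin{cases}-17&\text{always},\\-1&\text{if }m_j\le3/4,\\1&\text{if }m_{j-1}\le3/4\text{ or }\tau_{j-1}=0.\end{cases}\tag{5}$$

Suppose that $\nabla_xH+\mathcal N_{\mathcal K}(x)$ contains a vector of norm $G$. Moving a little mass from an atom $(b,r)$ to any pair $(a,r')$ stays inside $\mathcal K$. Therefore

$$U(b,r)-U(a,r')\le G\,\|X(b,r)-X(a,r')\|.\tag{6}$$

This holds for every atom, however small its mass.

**Lemma 1.** *Let $b$ be the location of an atom, and let $o\in\mathcal A\setminus\{b\}$. Suppose that no atom is located farther from $o$ than $b$. Let $b_\xi$ be the point at arc length $\xi\le\|o-b\|$ from $b$ toward $o$. Then, for every $r$,*

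$$U(b,r)-U(b_\xi,r)\ge\frac{\xi}{2\|o-b\|}\sum_{j=0}^r4^js_j^2\int_{r'\ge j}K_j(a,b)\|a-b\|^2dQ(a,r')-2\Lambda_r^2\xi^2.$$

*Proof.* The initial tangent is $v=(o-\langle o,b\rangle b)/\sqrt{1-\langle o,b\rangle^2}$. Every atom location $a$ satisfies $\langle a,o\rangle\ge\langle b,o\rangle\ge1/2$. Hence

$$\langle a,v\rangle\ge\frac{\langle o,b\rangle(1-\langle a,b\rangle)}{\|o-b\|}\ge\frac{\|a-b\|^2}{4\|o-b\|}.$$

The derivative of $K_j(a,b_\xi)$ at zero is at least $4^jK_j(a,b)\langle a,v\rangle$. Taylor's formula and (3) finish the proof. □

**Lemma 2.** *If $\nabla_xH(x,\ell)+\mathcal N_{\mathcal K}(x)$ contains a vector of norm $G$, then*

$$H(x,\ell)\le CqG^2,\qquad|\partial_\ell H(x,\ell)|\le C\delta G.$$

*Proof.* Let $D\le1$ be the diameter of the set of atom locations.

*Step 1: the locations are close together.* We claim that, for an absolute constant $C_0$,

$$m_j=1\ \text{ and }\ 2^jD\le1\quad\Longrightarrow\quad\Lambda_jD\le C_0G.\tag{7}$$

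Assume $D>0$, and take locations $b,o$ at distance $D$. The open balls of radius $D/2$ around them are disjoint, so we may assume that the ball around $b$ has mass at most $1/2$. Call the atoms outside it *far*. Whenever $m_j\ge3/4$, the far atoms of depth at least $j$ have mass at least $1/4$.

Take an atom $(b,r)$. Let $i\le r$ be the largest index with $m_i\ge3/4$ and $2^iD\le1$. Every $j$ in (7) satisfies $j\le i$. Set $r_1=r$ if $r\le i+5$, and $r_1=i+2$ otherwise.

By (2), the integral in Lemma 1 is at least $D^2/32$ for $j\le i$. Taking $\xi$ to be a sufficiently small absolute multiple of $D$ gives

$$U(b,r_1)-U(b_\xi,r_1)\ge\Lambda_i^2(\xi D/64-2\cdot5^5\xi^2)\ge c\Lambda_i^2D^2.$$

Put $\Sigma=\sum_{r_1<j\le r}s_j^2$. If $r>r_1$, this sum has at least four terms. For each of its indices, we bound $2\omega_j(b)+\zeta_j/100$ using (5).

- If $m_{j-1}<3/4$, it is at least $1/100$.
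- If $m_j\ge3/4$, maximality of $i$ gives $2^{i+1}D>1$. Since $j\ge i+3$, far atoms have $K_j(\cdot,b)\le e^{-2}$. The expression is at least $1/4-17/100\ge1/100$.
- At most one index has $m_j<3/4\le m_{j-1}$. There the expression is at least $-1/100$.

Since $4^{-1/q}\ge0.9$, we have $\Sigma\ge3s_{r_1+1}^2$ whenever $r>r_1$. Thus $U(b,r)-U(b,r_1)\ge\Sigma/300$ in all cases. Applying (6) with target $(b_\xi,r_1)$ yields

$$c(\Lambda_i^2D^2+\Sigma)\le G\,(5^5\Lambda_i^2\xi^2+2\Sigma)^{1/2},$$

which proves (7).

*Step 2: reduction to two levels.* Call $j\ge1$ *resolved* if $s_j>C_1G$, where $C_1\ge2C_0$ is a large absolute constant. Let $l\ge1$ be the first level that is unresolved or has $m_l\tau_l<1$. Put $l=J+1$ if there is none.

Since $2^jD\le2\Lambda_{j-1}D/s_j$, induction using (7) gives $\Lambda_{l-1}D\le C_0G$. By (2), the spread terms through level $l+1$ sum to at most $CG^2$. The mass terms before level $l$ vanish. We will show that

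$$H\le CqG^2\quad\text{and}\quad s_j|m_j-\tau_j|\le CG\ \text{ for all }j\le J.\tag{8}$$

This is immediate if $l=J+1$. It also holds if $l$ is unresolved, because level $j$ contributes at most $Cs_j^2$ and $\sum_{j\ge l}s_j^2\le Cqs_l^2$.

*Step 3: the case of resolved $l$.* Put $g=G/s_l<1/C_1$. The constants in this step do not depend on $C_1$, and statements about levels beyond $J$ are to be omitted.

We have $2^lD\le2C_0g$, so $\omega_l$ and $\omega_{l+1}$ are at most $Cg^2$ at all atom locations. For $j\in\{l,l+1\}$, changing a depth by one in (6) shows that

$$\text{an atom of depth }j-1\text{ forces }\zeta_j\ge-Cg,\qquad\text{an atom of depth }j\text{ forces }\zeta_j\le Cg.\tag{9}$$

Moreover,

$$m_{l+1}\le3/4\ \text{ or }\ \tau_{l+1}=0\quad\Longrightarrow\quad m_{l+2}=0.\tag{10}$$

Indeed, in that case $\zeta_j\ge1$ for all $j\ge l+2$. Truncating a deeper atom to depth $l+1$ in (6) would give $s_{l+2}\le100\sqrt2\,G$, which is false for large $C_1$.

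Three cases remain.

- **$\tau_l=1$.** Then $m_l<1$, so there is an atom of depth $l-1$. By (9),
$$1-m_l+2\cdot4^{-1/q}m_{l+1}\chi'(m_l)\le Cg.$$
For large $C_1$, this gives $1-m_l\le Cg$ and $m_{l+1}\le Cg$. Hence $m_{l+2}=0$ by (10), and there is an atom of depth $l$. Applying (9) at level $l+1$ gives $\tau_{l+1}\le Cg<1$, so $\tau_{l+2}=0$.
- **$\tau_l<1$ and $m_{l+1}>0$.** Then $\tau_{l+1}=0$ and $m_{l+2}=0$, so there is an atom of depth $l+1$. By (9), $m_{l+1}+2(1-\tau_l\chi(m_l))\le Cg$. Since $\chi(m)\le m$ on $[0,1]$, both $1-\tau_l$ and $1-m_l$ are at most $Cg$.
- **$\tau_l<1$ and $m_{l+1}=0$.** Here $\zeta_l=m_l-\tau_l$. If it is positive, there is an atom of depth $l$. If it is negative, there is one of depth $l-1$. Thus $|m_l-\tau_l|\le Cg$.

In each case, the mass terms at levels $l$ and $l+1$ are at most $Cs_l^2g^2=CG^2$, and all terms at later levels vanish. This proves (8).

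Finally, if $\tau_j'\ne0$, then $\tau_{j+1}=0$ and

$$\partial_\ell H=\frac{\tau_j'}{100}\big[s_j^2(\tau_j-m_j)-2s_{j+1}^2m_{j+1}\chi(m_j)\big].$$

Equations (4) and (8) bound its absolute value by $C\delta G$. □

**Two registers and one clock.** For $y\in\mathbb R^k$, put $y^\circ=\psi(4\|y\|-1)y$ and

$$\varphi(y)=\big(\sqrt{1-\|y^\circ\|^2},\,y^\circ\big)\in\mathcal A.$$

The first two derivatives of $\varphi$ are bounded by absolute constants, and $y^\circ=y$ when $\|y\|\le1/4$.

Fix a smooth $2\pi$-periodic function $R$ with values in $[1-2\cdot10^{-4},1-10^{-4}]$, such that $R'=-10^{-5}$ wherever $\cos\ell\le1/2$. On $\mathcal C=\mathbb R^k\times\mathbb R\times\mathcal K\times\mathcal K$, define

$$\Phi(y,\ell,x^0,x^1)=\sum_{\iota=0}^1\Big[H(x^\iota,\ell+\iota\pi)+\tfrac12e_\iota^2\Big],\qquad e_\iota=\big(R(\ell+\iota\pi)-\langle u_0^\iota,\varphi(y)\rangle\big)_+.$$

For every $y$ and $\ell$, this nonnegative function has a zero: place all atoms at $\varphi(y)$ and take $m_j=\tau_j$.

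**Lemma 3.** *For a small absolute $\delta$, the gradient of $\Phi$ is $L_0$-Lipschitz on $\mathcal C$, with $L_0\ge1$ absolute. Take any vector in $\nabla\Phi+\mathcal N_{\mathcal C}$ at a point of $\mathcal C$, and let $\Gamma$ be the norm of its components other than $y$. At that point,*

$$\Phi\le Cq\Gamma^2,\qquad\|\nabla_y\Phi\|\le C\Gamma.$$

*Proof.* The spread terms sum to a quadratic form with Hessian norm $2$. By (4) and $s_j\le s_{j-1}$, each mass term has a $C$-Lipschitz gradient. Each mass coordinate occurs in at most two mass terms. At any clock value, at most two terms per register have nonzero clock derivatives. The functions $e_\iota^2$ also have $C$-Lipschitz gradients on $\mathcal C$. This proves the first claim.

Consider an open register with $e=e_\iota>0$. Inequality (6) holds with $\Gamma$ in place of $G$ for the potential $U(a,r)-e\langle a,\varphi(y)\rangle$. Let $(b,r)$ be an atom farthest from $o=\varphi(y)$. Then $\langle b,o\rangle\le1-10^{-4}$, so $\langle b_\xi,o\rangle$ has initial derivative at least $10^{-2}$.

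Truncate this atom to depth $r_1=\min(r,1)$ and move it to $b_\xi$. Put $\Sigma=\sum_{r_1<j\le r}s_j^2$. By (5) and Lemma 1, the potential decreases by at least

$$\Sigma/100+e\xi/100-11\xi^2.$$

The move has length at most $(5\xi^2+2\Sigma)^{1/2}$. Taking $\xi=e/2200$ gives $e\le C\Gamma$.

For either register, Lemma 2 applies with $G\le\Gamma+e_\iota$. Also,

$$\partial_\ell\Phi=\sum_\iota\big[e_\iota R'(\ell+\iota\pi)+\partial_\ell H(x^\iota,\ell+\iota\pi)\big]$$

has absolute value at most $\Gamma$. Registers that are not open have $R'=-10^{-5}$. Together with the bound for open registers, this gives

$$10^{-5}(e_0+e_1)\le C\Gamma+C\delta(e_0+e_1).$$

Choose $\delta$ small enough to absorb the last term. Then $e_0+e_1\le C\Gamma$. Lemma 2 bounds $\Phi$, and $\|\nabla_y\Phi\|\le C(e_0+e_1)$. □

We extend to the whole space by the Moreau envelope

$$\tilde\Phi(w)=\min_{v\in\mathcal C}\{\Phi(v)+L_0\|w-v\|^2\}.$$

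The minimized function is $L_0$-strongly convex, so its minimizer $P(w)$ is unique and $2$-Lipschitz. By the standard envelope formula [20], $\tilde\Phi$ is differentiable and

$$\nabla\tilde\Phi(w)=2L_0(w-P(w))\in\nabla\Phi(P(w))+\mathcal N_{\mathcal C}(P(w)).$$

Thus $\tilde\Phi$ is $6L_0$-smooth and equals $\Phi\circ P+\|\nabla\tilde\Phi\|^2/(4L_0)$. Write $\nabla'$ for the gradient in all variables other than $y$. Lemma 3 gives, everywhere,

$$\tilde\Phi\le Cq\|\nabla'\tilde\Phi\|^2,\qquad\|\nabla_y\tilde\Phi\|\le C\|\nabla'\tilde\Phi\|.\tag{11}$$

For any $w$, read $u_J^\iota$ from $P(w)$. Let $\hat a_\iota(w)$ be the lexicographically first maximizer of $\langle u_J^\iota,\Psi_J(\cdot)\rangle$ on $\mathcal A$. Then $\Psi_J(\hat a_\iota(w))$ is a point of $\Psi_J(\mathcal A)$ nearest to $u_J^\iota$.

**Lemma 4.** *There is an absolute $c_0>0$ with the following property. Let $w$ have first block $y$ and satisfy $\tilde\Phi(w)\le c_0s_J^2$. Let $\iota$ be a sealed register of $P(w)$, of which there is at least one. Then $\|\hat a_\iota(w)-\varphi(y)\|\le0.03$, and every $\bar w$ satisfies*

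$$\|w-\bar w\|\ge\frac{s_J}{40}\min\big\{1,\ 2^J\|\hat a_\iota(w)-\hat a_\iota(\bar w)\|\big\}.$$

*Proof.* Write $u=u_J^\iota$ and $\hat a=\hat a_\iota(w)$. Since $\tau_J=1$, the terms at level $J$ give $1-\|u\|^2\le C\sqrt{c_0}$. Averaging over atoms gives $\langle u,\Psi_J(\hat a)\rangle\ge\|u\|^2$. Using also $K_J\le K_0$, we obtain

$$\|u-\Psi_J(\hat a)\|^2\le C\sqrt{c_0},\qquad\int\|a-\hat a\|^2dQ\le C\sqrt{c_0}.$$

Let $y'$ be the first block of $P(w)$. Then $\|y-y'\|\le\sqrt{c_0}$, and $e_\iota\le\sqrt{2c_0}$ gives

$$\int\|a-\varphi(y')\|^2dQ\le4\cdot10^{-4}+C\sqrt{c_0}.$$

For small $c_0$, the triangle inequality in $L^2(Q)$ proves the first claim. We may also assume $\|u-\Psi_J(\hat a)\|\le1/20$.

For the second claim, assume $\|w-\bar w\|\le s_J/40$, and define $\bar u,\bar a$ from register $\iota$ of $P(\bar w)$. Then

$$\|u-\bar u\|\le2\|w-\bar w\|/s_J\le1/20.$$

The nearest-point property gives $\|\Psi_J(\hat a)-\Psi_J(\bar a)\|\le1/5$. The distance from $\Psi_J(\hat a)$ increases along the geodesic from $\hat a$ to $\bar a$, so $\|u-\Psi_J\|\le1/4$ on that geodesic. By (3), the function $\langle u,\Psi_J\rangle$ has second derivative at most $-4^J/2$ there. Its initial derivative is nonpositive.

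Let $\xi$ be the length of the geodesic. Optimality of $\bar a$ now gives

$$4^J\xi^2/4\le\langle u-\bar u,\Psi_J(\hat a)-\Psi_J(\bar a)\rangle\le2^J\xi\,\|u-\bar u\|.$$

Hence $2^J\|\hat a-\bar a\|\le8\|w-\bar w\|/s_J$. □

### B.2. Proof of Proposition 1

(a) The function $w\mapsto\mathbb E_zf_i(w;z)-f_i(w;z_{ij})$ is $\sigma$-Lipschitz and has mean zero at $A(S^{(j_i)})$. Evaluate it at $A(S)$, average over $i,j$, and use $\mathbb E\min F_S\le\inf F$.

(b) Let $w_S$ be a minimizer of $F_S$ nearest to $A(S)$. The PL condition implies quadratic growth [21], that is, $F_S-\min F_S\ge\frac\alpha2\mathrm{dist}(\cdot,\arg\min F_S)^2$. Hence $\mathbb E\|A(S)-w_S\|^2\le2\,\mathrm{opt}(A)/\alpha$.

The datasets $S$ and $S^{(j_i)}$ have the same law, and $\|\nabla F_{S^{(j_i)}}(w_S)\|\le\sigma/\nu$. Therefore

$$\mathbb E[F(w_S)-\min F_S]=\sum_{i,j}\mathbb E\big[F_{S^{(j_i)}}(w_S)-\min F_{S^{(j_i)}}\big]\le\frac{\sigma^2}{2\alpha\nu}.$$

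Smoothness gives $F(w)-\inf F\le2(F(w_S)-\inf F)+\beta\|w-w_S\|^2$. Take $w=A(S)$. □

### B.3. Proof of Theorem 1

We first ignore the normalization of $\mathcal P_\kappa$ and restore it at the end.

*Step 1: the loss.* Let $k=256\nu^2$. Let $J$ be the largest integer with $\varepsilon\le c_14^{-J}s_J^2$, where $c_1$ is a small absolute constant. We have $J\ge1$ when $\varepsilon$ is small in terms of $q$. Put $\rho=2^{-J}$ and

$$f(w;z)=\tfrac12\|y-z\|^2+\rho^2\tilde\Phi(w/\rho),\qquad z\in\{\pm k^{-1/2}\}^k,$$

where $y$ is the first block of $w$. This loss is nonnegative and $C$-smooth, with gradient noise at most $2$. Since $4^J\le1/\varepsilon$, its dimension is as claimed.

Let $\bar z$ be the sample mean. Because $\tilde\Phi$ has a zero for every $y$,

$$F_S(w)-\min F_S=\tfrac12\|y-\bar z\|^2+\rho^2\tilde\Phi(w/\rho).\tag{12}$$

By (11), the last term is at most $Cq\|\nabla F_S(w)\|^2$, and $\|y-\bar z\|\le C\|\nabla F_S(w)\|$. Every $F_S$ is therefore PL with constant $\alpha_0=1/(Cq)$. Points of $\mathcal K$ have norm at most $C$, so the initial gap is at most $C$.

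*Step 2: the distributions.* For $p\in[-\rho/4,\rho/4]^k$, let the coordinates of $\sqrt k\,z$ be independent signs with means $p_l$. The mean of $z$ is $\bar p=p/\sqrt k$, and $\|\bar p\|\le\rho/4$. All clients use this distribution. Index the samples by $i\in[\nu]$.

Give the $p_l$ independent priors with density $(4/\rho)\cos^2(2\pi p_l/\rho)$. Expectations below include this prior. Let $w=A(S)$. Identity (12) also holds for the population risk, with $\bar p$ in place of $\bar z$. Since $\mathbb E\|\bar z-\bar p\|^2\le1/\nu\le\varepsilon$, either accuracy hypothesis gives

$$\mathbb E\|y-\bar p\|^2\le6\varepsilon,\qquad\rho^2\,\mathbb E\tilde\Phi(w/\rho)\le\varepsilon.$$

The event $\mathcal G=\{\tilde\Phi(w/\rho)\le c_0s_J^2\}$ thus fails with probability at most $c_1/c_0$.

Let $\hat p_\iota(w)$ be $\rho$ times the last $k$ coordinates of $\hat a_\iota(w/\rho)$. Its norm is always at most $\rho/2$. On $\mathcal G$, set $\hat p=\hat p_\iota(w)$ for the first sealed register $\iota$ of $P(w/\rho)$. Off $\mathcal G$, set $\hat p=0$. For small $c_1$, Lemma 4 gives

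$$\big(\mathbb E\|\hat p-\bar p\|^2\big)^{1/2}\le0.03\rho+C\sqrt{c_1}\,\rho\le\rho/(8\pi).\tag{13}$$

*Step 3: many samples are correlated with the register.* Define

$$V_i=\Big(\frac{z_{il}}{1+p_l\sqrt k\,z_{il}}\Big)_{l=1}^k,\qquad Y_i=\langle\hat p,V_i\rangle,$$

where $z_{il}$ now denotes coordinate $l$ of sample $i$. Given $p$, all entries of the $V_i$ are independent, centered and bounded by $2/\sqrt k$. The score of the dataset is $\sqrt k\sum_iV_i$.

Let $V_0$ be minus the gradient of the log prior density. Direct integration gives $\mathbb E\|V_0\|^2=16\pi^2k/\rho^2$. The prior vanishes at the boundary, so integration by parts and (13) give

$$\sum_i\mathbb EY_i=\frac{\mathbb E\,\mathrm{div}_p\,\mathbb E[\hat p\mid p]}{\sqrt k}=1+\frac{\mathbb E\langle\hat p-\bar p,V_0\rangle}{\sqrt k}\ge\frac12.$$

The Gram matrix of $V_1,\dots,V_\nu$ has diagonal entries at most $4$. Its off-diagonal part has expected Frobenius norm at most $4\nu/\sqrt k\le1$. Hence $\sum_i\mathbb EY_i^2\le5\rho^2/4$. The inequality $\min(x,2\rho^2)\ge x-x^2/(8\rho^2)$ then gives

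$$\sum_i\mathbb E\min(|Y_i|,2\rho^2)\ge1/4.\tag{14}$$

*Step 4: replacing a sample.* Let $w^{(i)}$ be the output after sample $i$ is replaced. Given $p$, it is independent of $V_i$. Thus $Z_i=\sum_{\iota'=0}^1|\langle\hat p_{\iota'}(w^{(i)}),V_i\rangle|$ satisfies

$$\sum_i\mathbb EZ_i\le2\rho\nu/\sqrt k\le1/8.$$

On $\mathcal G$ we have $|Y_i|\le2\|\hat p_\iota(w)-\hat p_\iota(w^{(i)})\|+Z_i$, and off $\mathcal G$ we have $Y_i=0$. By (14),

$$\sum_i\mathbb E\Big[\mathbf 1_{\mathcal G}\min\big\{\rho^2,\|\hat p_\iota(w)-\hat p_\iota(w^{(i)})\|\big\}\Big]\ge\frac1{16}.$$

Apply Lemma 4 to $w/\rho$ and $w^{(i)}/\rho$. Using $\rho=2^{-J}$ and the maximality of $J$, we obtain

$$\sum_i\mathbb E\|w-w^{(i)}\|\ge\frac{2^Js_J}{640}\ge c(q)\,\varepsilon^{-\frac{q-1}{2(q+1)}}.$$

This is an average over $p$, so it holds for some fixed $p$.

*Step 5: normalization.* Replace $f$ by $\varsigma^2\alpha_0^{-1}f(\cdot/\varsigma;z)$. The PL constant becomes $1$, and the smoothness constant becomes at most $C_*q$ for an absolute $C_*$. For sufficiently small $\varsigma=\varsigma(q)$, the noise and initial gap are at most $1$.

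Accuracy $\varepsilon$ for the new loss means accuracy $\alpha_0\varepsilon/\varsigma^2\ge1/\nu$ for the old one, and we carry out Steps 1–4 at that accuracy. Distances change by the factor $\varsigma$. Taking $q=\kappa/C_*$ completes the proof, since $\frac{q-1}{2(q+1)}\ge\frac12-\frac1q$. □

### B.4. Proofs of Theorem 2 and the Corollaries

**Proof of Theorem 2.** Here $C$ may depend on $\alpha,\beta,\sigma,\eta_1,h$. By smoothness, (1) can be written as

$$w^{t+1}=w^t-\eta_t(D_t+e_t),\qquad D_t=\frac1M\sum_{i\in\mathcal M_t}B_i^tg_i^t,\qquad\|e_t\|\le\min\{\nu^{-1},T^{-1/2}\}.$$

Here $g_i^t$ is the minibatch gradient and $B_i^t=\frac{d+2}{b_2}\sum_lv_{i,l}^t(v_{i,l}^t)^\top$. For every fixed $u$,

$$\mathbb EB_i^t=I,\qquad\mathbb E\|B_i^tu-u\|^2\le\frac{d+1}{b_2}\|u\|^2\le\|u\|^2.\tag{15}$$

Given the past, $D_t$ has mean $\nabla F_S(w^t)$ and second moment at most $2(\|\nabla F_S(w^t)\|+\sigma)^2$.

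*Optimization error and remaining movement.* Let $o_t=\mathbb E[F_S(w^t)-\min F_S]$, and fix $h'\in(h,\alpha\eta_1)$. Combine the descent lemma, Young's inequality, the PL condition and $\|\nabla F_S\|^2\le2\beta(F_S-\min F_S)$. This gives

$$o_{t+1}\le\Big(1-\frac{2h'}t+\frac C{t^2}\Big)o_t+\frac C{t^2}.$$

Consequently, $o_t\le Ct^{-2h'}\sum_{r\le t}r^{2h'-2}\le Ct^{-2h}$.

Split each update into the gradient, the error $e_t$ and a martingale increment. For $s\le T$, we obtain

$$\mathbb E\|w^T-w^s\|\le C\sum_{t\ge s}t^{-1-h}+C\Big(\sum_{t\ge s}t^{-2}\Big)^{1/2}\le Cs^{-h}.\tag{16}$$

*Expansion after the first use.* Let $\bar w^t$ be the run on $S^{(j_i)}$, and put $\Delta_t=\|w^t-\bar w^t\|$. Let $t_{ij}$ be the first round in which index $(i,j)$ is drawn. The runs agree before that round, and $\mathbb E[\Delta_{t+1}\mid t_{ij}=t]\le C/t$.

In later rounds, the replaced sample has expected weight $1/\nu$. By (15), for $r>t$,

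$$\mathbb E[\Delta_{r+1}\mid t_{ij}=t]\le(1+\beta\eta_r+\beta^2\eta_r^2)\,\mathbb E[\Delta_r\mid t_{ij}=t]+\frac C{r\nu}.$$

Hence $\mathbb E[\Delta_s\mid t_{ij}=t]\le C(s/t)^\lambda(t^{-1}+\nu^{-1})$ for $t<s\le T$.

The probability of drawing $(i,j)$ in a round lies between $1/\nu$ and $Mb_1/\nu$. Thus $\mathbb P(t_{ij}=t)\le(Mb_1/\nu)e^{-(t-1)/\nu}$, and

$$\mathbb E[\mathbf 1_{\{t_{ij}=t\}}\Delta_s]\le\frac{CMb_1}{\nu t}\Big(\frac st\Big)^\lambda.\tag{17}$$

*Combining the estimates.* Put $\theta=(1+\lambda)/(\lambda+h)>1$ and $s(t)=\min\{T,\lfloor t^\theta\rfloor+1\}$. On $\{t_{ij}=t\}$, use

$$\Delta_T\le\Delta_{s(t)}+\|w^T-w^{s(t)}\|+\|\bar w^T-\bar w^{s(t)}\|.$$

By exchangeability, the last two terms have equal expectations on this event. On every sample path, at most $Mb_1$ indices satisfy $t_{ij}=t$. Summing over the indices and applying (16) and (17) gives

$$\nu\,\mathrm{stab}(A)\le CMb_1\sum_{t<T}\Big[t^{-1-\lambda}s(t)^\lambda+s(t)^{-h}\mathbf 1_{\{s(t)<T\}}\Big].$$

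For $t\le T^{1/\theta}$, the summand is at most $Ct^{-\theta h}$, where $\theta h<1$. For larger $t$, it equals $T^\lambda t^{-1-\lambda}$. Both ranges sum to at most $CT^{\lambda(1-h)/(1+\lambda)}$. □

**Proof of Corollary 1.** The lower bound follows from Theorem 1. For the upper bound, apply Theorem 2 with $M=b_1=1$, $h=1/2$, $\eta_1>1/2$ and $T=\lceil C/\varepsilon\rceil$. The exponent $\kappa\eta_1/(2+2\kappa\eta_1)$ tends to $1/2-1/(\kappa+2)$ as $\eta_1\downarrow1/2$. □

**Proof of Corollary 2.** Put $\gamma=1/2-C_*/\kappa$, and apply Theorem 1 with $\varepsilon=\nu^{-1/(1+\gamma)}$. Every algorithm has $\mathrm{opt}>\varepsilon$ or $\mathrm{stab}\ge c_\kappa\varepsilon$ on some problem. Since $1/(1+\gamma)\le2/3+C_*/\kappa$, the lower bound follows.

For the upper bound, use Theorem 2 with $M=b_1=\eta_1=1$, $h=1/2$ and $T=\lceil\nu^{(2\kappa+2)/(3\kappa+2)}\rceil$. Taking $T=\nu$ instead and applying Proposition 1(b) gives the excess risk claim. □
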